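\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ad}{\mathbf{ad}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\reach}{\rightsquigarrow_U}

\begin{document}

\title{Neural Network Tracking Control of Unknown Systems on Matrix Lie Groups under Recoverable Total Actuator Failures}
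\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking for Euler-Poincar\'e systems on a connected matrix Lie group when the inertia is unknown and unknown actuators may fail completely, leaving the system underactuated. We call a model recoverable if, when known and undisturbed, it can be brought arbitrarily close to rest at the identity with arbitrarily small overshoot. For any increasing sequence of compact sets of recoverable models, we construct one neural network controller that keeps the configuration, at all times, within a prescribed distance of any reference that starts at the initial configuration and obeys a given speed bound. The velocity, input, and weights are globally uniformly ultimately bounded. We assume exact state measurements, no input saturation, unknown forces of subquadratic growth, and piecewise Lipschitz parameters that stay in one of the sets and jump at a bounded rate. None of the corresponding bounds has to be known. Recoverability is also necessary for such tracking with arbitrary accuracy. On a compact semisimple group, the loss of one actuator is recoverable exactly when its momentum is not conserved. As a case study, we classify all recoverable faults of a rigid vehicle on the Special Euclidean group.
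\end{abstract}

\begin{IEEEkeywords}
Neural Network Control, Matrix Lie Group, Fault-Tolerant Control, Underactuated Systems
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{weakened} actuator can be compensated by commanding it harder, but a dead one cannot. After a total failure, a mechanical system can act in the lost direction only through the nonlinear coupling of its equations of motion. This coupling depends on the inertia. When the inertia is unknown, so are the strength and the sign of the remaining control authority.

Chhabra and Abdollahi \cite{CA} designed a Neural Network (NN) controller for unknown Euler-Poincar\'e systems on matrix Lie groups. Their Theorem~1 states that the tracking errors and the weights are ultimately bounded. It requires strictly positive actuator efficiencies, a known bound on the input gain, and an initial configuration error below the first positive critical value of an error function. Its gain condition involves the unknown ideal weights and approximation error. Its global version needs a globally quadratic error function, which compact groups do not have. Underactuated systems are left for future work.

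This paper treats the same equations of motion with efficiencies that may vanish. Its contributions are the following:
\begin{enumerate}
\item We give an NN controller that achieves a prescribed configuration accuracy and ultimate boundedness from every initial state, with no gain condition involving the plant (Theorem~\ref{thm} and Corollary~\ref{cor}). It tolerates total failures at unknown times, provided that the inertia and efficiencies stay in a compact set of \emph{recoverable} models from a given class.
\item We prove that this condition cannot be relaxed. A model that is not recoverable cannot be controlled in this way with arbitrary accuracy, even if it is known, constant, and undisturbed.
\item We give algebraic tests for recoverability. They are exact for one failure on any compact semisimple group, and for all failure patterns of a rigid body on $\SO$ and $\SE$ (Propositions~\ref{prop:test}--\ref{prop:rigid}).
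\end{enumerate}
We assume that the parameters are piecewise Lipschitz in time with a bounded rate of jumps. No such condition is stated in \cite{CA}, but some restriction on the time variation is unavoidable (Remark~\ref{rem:sharp}). The unknown forces may grow subquadratically with the velocity. As in \cite{CA}, the state is measured exactly and the input is not saturated. Our learning rule is event-triggered, and we make no claim about the gradient rule of \cite{CA}.

The difficulty is that learning consumes accuracy. Each wrong model that the controller tries displaces the system. Smaller displacements require more delicate maneuvers, which work for fewer models, so there are more candidates to try. We break this circle by bounding the number of rejected trials independently of the size of the maneuvers. The scaling symmetry of the equations then makes disturbances and parameter drift negligible.

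Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} contains the controller and its analysis. Section~\ref{sec:case} treats formations of rigid vehicles, and Section~\ref{sec:con} lists open questions.

\section{Related Work}\label{sec:rel}
\subsection{NN-based and Adaptive Control}
Besides \cite{CA}, neural controllers on Lie groups have been designed by contraction methods \cite{Lo}. Our learning rule is closer to that of Ho \emph{et al.} \cite{Ho}, who combine a robust controller for each model with the online choice of a model consistent with the data. Their discrete-time scheme may violate the objective finitely often, with a bound that grows as the robustness margin shrinks. Event-triggered identification without parameter observability is developed in \cite{KKK}. Counting prediction errors by linear independence is the idea behind the eluder dimension \cite{RV}, and Lemma~\ref{lem:count} is a version of it. Switching to ever stronger controllers to enforce a transient bound goes back to Miller and Davison \cite{MD}.

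\subsection{Control Systems on Lie Groups}
For fully actuated systems with known dynamics, almost global tracking is achieved in \cite{WK}, and global hybrid tracking on $\SO$ and $\SE$ in \cite{WT}. Underactuated systems with known dynamics can be steered by oscillatory inputs \cite{BLL,MCB,BL}, and the transverse function approach provides practical tracking of infeasible references by feedback \cite{MS03,MS05}.

The closest results on underactuated tracking are the sufficient conditions of Barbero-Li\~n\'an and Sigalotti \cite{BS10,BS15}, which concern open-loop tracking of a known system on a finite horizon. They use convex cones as in \cite{AS}, and they cover an underwater vehicle with two torques and one force, first treated in \cite{CS}. The first part of Proposition~\ref{prop:test} adapts this cone argument. Its second part is an analogue of the obstruction to local controllability by definite quadratic forms \cite{HL}.

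\subsection{Prescribed Accuracy and Fault Tolerance}
Funnel control \cite{IRS} enforces prescribed error bounds without a model. Its fault-tolerant version for linear systems \cite{Berger} relies on redundancy: the gain matrix keeps full row rank after the fault. Kirchhoff and Berger \cite{KB} recently extended funnel control to Riemannian manifolds, for systems of relative degree one with a sign-definite input map. Where they apply, these controllers are much simpler than ours. We are not aware of an earlier result that prescribes the accuracy of the whole configuration when the inertia is unknown and unknown faults destroy full actuation.

\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notation}
Let $G$ be a connected $n$-dimensional matrix Lie group with identity $\1$. Its Lie algebra $\fg$ is identified with $\R^n$ by a linear isomorphism $\xi\mapsto\xi^\wedge$. The matrices $\Ad_g$ and $\ad_\xi$ are defined by $(\Ad_g\eta)^\wedge=g\eta^\wedge g^{-1}$ and $(\ad_\xi\eta)^\wedge=[\xi^\wedge,\eta^\wedge]$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

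We denote by $\dist$ the left-invariant Riemannian distance for which a curve with $\dot g=g\xi^\wedge$ has speed $\|\xi\|$, and we put $|g|=\dist(\1,g)$. This metric is complete. Hence closed balls are compact, and any two points are joined by a minimizing geodesic.

\subsection{NNs as Approximators of Maneuvers}
Let $\sigma$ apply $\tanh$ componentwise. A \emph{network} is a function
\begin{equation}\label{eq:net}
w(s)=W\sigma\big(V[s~~1]^T\big),\quad W\in\R^{n\times m},\ V\in\R^{m\times2},
\end{equation}
of any width $m$. For each $T>0$, networks are uniformly dense in the continuous functions $[0,T]\to\R^n$ \cite{Hornik}, and hence dense in $L^1([0,T];\R^n)$. No other approximation property is used.

\subsection{Euler-Poincar\'e Systems with Failed Actuators}
A \emph{model} is a pair $\theta=(\I,\E)$ of $n\times n$ matrices. The inertia $\I$ is symmetric positive-definite, and the efficiency $\E$ is diagonal with diagonal entries in $[0,1]$. A zero entry is a total failure. The plant is
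\begin{equation}\label{eq:plant}
\dot g=g\xi^\wedge,\qquad
\dot\xi=\I^{-1}\ad_\xi^T\I\xi+\I^{-1}\E u+f(t,g,\xi),
\end{equation}
where $(\I,\E)=\theta(t)$ and $f$ are unknown. In \cite{CA}, $f=\mu(g,\xi)+d(t)$ is bounded and $\E$ is nonsingular.

Let $\Phi(\xi,u)\in\R^D$, with $D=n(n+3)/2$, list the monomials $\xi_i\xi_k$ ($i\le k$) and the entries of $u$. There is a matrix $A_\theta\in\R^{n\times D}$, smooth in $\theta$, such that
\[
\I^{-1}\ad_\xi^T\I\xi+\I^{-1}\E u=A_\theta\Phi(\xi,u).
\]
The \emph{frozen system} of $\theta$ is \eqref{eq:plant} with constant $\theta$ and $f=0$. It satisfies $\frac{d}{dt}\xi^T\I\xi=2\xi^T\E u$, so integrable inputs cause no finite escape. Moreover,
\begin{equation}\label{eq:scale}
\Phi(\lambda\xi,\lambda^2u)=\lambda^2\Phi(\xi,u).
\end{equation}
Thus, if $(g,\xi,u)$ is a frozen trajectory and $\lambda>0$, then so is $t\mapsto(g(\lambda t),\lambda\xi(\lambda t),\lambda^2u(\lambda t))$.

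Let $U\subset G$ be open and $X,X'\in U\times\R^n$. We write $X\reach X'$ if $X'$ is a limit of end points of frozen trajectories that start at $X$, have positive finite duration and bounded input, and keep their configuration in $U$. The input bound may depend on the trajectory. This relation is closed in $X'$. It is also transitive, because solutions depend continuously on the initial state.

\begin{definition}[Recoverable model]\label{def:rec}
A model is recoverable if $(g,\xi)\reach(\1,0)$ for every open ball $U$ centered at $\1$ and every $(g,\xi)\in U\times\R^n$.
\end{definition}

A \emph{model class} is a sequence $K_1\subset K_2\subset\cdots$ of nonempty compact sets of models. The controller knows the class, but not which set contains the plant.

\begin{assumption}\label{as}
There is an unknown integer $j_*\ge1$ such that:
\begin{enumerate}
\item $\theta(t)\in K_{j_*}$ for all $t\ge0$;
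\item each closed time interval of length one contains at most $j_*$ jump instants, and $t\mapsto A_{\theta(t)}$ is $j_*$-Lipschitz on each open interval that contains none;
\item $f$ is measurable in $t$, continuous in $(g,\xi)$, and satisfies $\|f(t,g,\xi)\|\le j_*(1+\|\xi\|)^{2-1/j_*}$.
\end{enumerate}
\end{assumption}
Each condition persists when $j_*$ is increased. Since $\theta\mapsto A_\theta$ is Lipschitz on compact sets, a uniform Lipschitz bound on $\theta(t)$ between jumps suffices in item~2.

\begin{problem}[Tracking with Prescribed Accuracy]\label{prob}
Fix $\varepsilon,\bar v>0$. For every $\bar v$-Lipschitz reference $g_r\colon[0,\infty)\to G$ and every initial state with $g(0)=g_r(0)$, find a locally bounded input such that the solution exists for all $t\ge0$ and
\[
\dist(g_r(t),g(t))<\varepsilon\ \ \forall t\ge0,\qquad
\limsup_{t\to\infty}\|\xi(t)\|\le\beta,
\]
where $\beta<\infty$ is independent of the initial state and reference.
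\end{problem}
The reference includes the desired transient. For example, let $g_d$ be a desired trajectory, $\tilde g=g_d^{-1}g$ the configuration error, and $\tilde g^*$ the nominal error of \cite{CA} started at $\tilde g(0)$. The choice $g_r=g_d\tilde g^*$ asks that $\dist(\tilde g^*,\tilde g)<\varepsilon$ at all times.

\section{Neural Network Controller}\label{sec:main}
The controller has the form
\begin{equation}\label{eq:u}
u=\hat W\sigma(\hat Vx),\qquad x=[t-t_k~~1]^T,\quad t\in[t_k,t_{k+1}).
\end{equation}
Feedback enters through the weights and their update instants $t_k$. The learning rule rests on two lemmas. The first concerns continuous solutions of
\begin{equation}\label{eq:pert}
\begin{aligned}
h'(s)&=h(s)\zeta(s)^\wedge,\qquad h(0)=h_0,\\
\zeta(s)&=\zeta_0+A_\theta\int_0^s\Phi(\zeta,w)\,ds'+\Delta(s),
\end{aligned}
\end{equation}
where the residual $\Delta$ is continuous and $\Delta(0)=0$.

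\begin{lemma}[Finite library]\label{lem:lib}
Let $K$ be a compact set of recoverable models and $\varepsilon,\delta>0$. There are constants $\eta>0$ and $C\ge1$, and finitely many pairs $(w,T)$ of a network and a horizon $T\in(0,C]$, with the following property. To each $(\theta,h_0,\zeta_0)$ with $\theta\in K$, $|h_0|\le\varepsilon$, and $\|\zeta_0\|\le1$, one can assign a pair such that every solution of \eqref{eq:pert} on $[0,S]$, with $S\le T$ and $\sup\|\Delta\|\le\eta$, satisfies
\begin{equation}\label{eq:lib1}
|h|\le|h_0|+\delta,\quad \|\zeta\|\le C,\quad \int_0^S\|\Phi(\zeta,w)\|\,ds\le C.
\end{equation}
If $S=T$, it also satisfies
\begin{equation}\label{eq:lib2}
|h(T)|\le\delta,\qquad\|\zeta(T)\|\le1/2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\begin{lemma}[Number of rejections]\label{lem:count}
Let $K$ be a compact set of models, $\eta>0$, and $C\ge1$. Put $a=1+\max_{\theta,\theta'\in K}\|A_\theta-A_{\theta'}\|$ and
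\begin{equation}\label{eq:nu}
\nu=\min\Big\{\frac\eta2,\ \frac{(\eta/2)^{D+1}}{2(D+1)!\,(aC)^D}\Big\}.
\end{equation}
Suppose that $\theta^\circ,\theta_1,\dots,\theta_r\in K$, $y_k\in\R^n$, and $z_k\in\R^D$ satisfy, for $k=1,\dots,r$,
\begin{gather*}
\|z_k\|\le C,\quad \|y_k-A_{\theta^\circ}z_k\|\le\nu,\quad \|y_k-A_{\theta_k}z_k\|\ge\eta,\\
\|y_i-A_{\theta_k}z_i\|\le\nu\quad\text{for all }i<k.
\end{gather*}
Then $r\le D$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

Now fix $\varepsilon$, $\bar v$, and a class of recoverable models. For each \emph{level} $j\ge1$, we first set
\begin{equation}\label{eq:F}
F_j=(j+1)(D+1),\qquad \delta_j=\frac{2^{-j}\varepsilon}{8F_j}.
\end{equation}
Lemma~\ref{lem:lib} applied to $(K_j,\varepsilon,\delta_j)$ gives a library and constants $\eta_j,C_j$, and \eqref{eq:nu} then gives $\nu_j$. Next, we choose an integer $L_j$ with
\begin{equation}\label{eq:L}
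2^{L_j-F_j}\ge2C_j^{F_j}.
\end{equation}
Finally, we choose $\Lambda_j$ so large that
\begin{gather}
\Lambda_j\ge L_jC_j,\qquad \Lambda_j\ge\bar vC_j/\delta_j,\label{eq:Lam1}\\
jL_jC_j^2\Lambda_j^{-1}+4jC_j^3\Lambda_j^{-1/j}\le\nu_j.\label{eq:Lam2}
\end{gather}

\emph{Learning rule.} The intervals between updates are called \emph{trials}, and consecutive trials are grouped into \emph{rounds}. We start at $t_0=0$ with $j=1$. Each round starts with an empty memory $\mathcal M$. The trial beginning at $t_k$ proceeds as follows.
\begin{enumerate}
\item[R1)] Choose $\hat\theta\in K_j$ minimizing $\max_{(y,z)\in\mathcal M}\|y-A_{\hat\theta}z\|$. If $\mathcal M$ is empty, choose any $\hat\theta\in K_j$.
\item[R2)] Put $\lambda=\max\{\Lambda_j,\|\xi(t_k)\|\}$. Let $(w,T)$ be the pair of level $j$ assigned to $(\hat\theta,\,g_r(t_k)^{-1}g(t_k),\,\xi(t_k)/\lambda)$. With $W,V$ the weights of $w$, apply \eqref{eq:u} with
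\[
\hat W=\lambda^2W,\qquad\hat V=V\diag(\lambda,1).
\]
\item[R3)] Monitor the signals
\[
y(t)=\frac{\xi(t)-\xi(t_k)}{\lambda},\qquad z(t)=\frac1\lambda\int_{t_k}^t\Phi(\xi,u)\,dt'.
\]
If $\|y-A_{\hat\theta}z\|$ reaches $\eta_j$ by time $t_k+T/\lambda$, the trial ends at that moment and is \emph{rejected}. Add the final pair $(y,z)$ to $\mathcal M$, and empty $\mathcal M$ if it now has $D+1$ entries. If $\eta_j$ is not reached, the trial ends at $t_k+T/\lambda$ and is \emph{accepted}.
\item[R4)] If the round now has $F_j$ rejected trials, it is \emph{aborted} and $j$ increases by one. Otherwise, if it has $L_j$ trials, it is \emph{completed}. In both cases a new round starts.
\end{enumerate}

\begin{thm}\label{thm}
Let $G$ be a connected matrix Lie group, $(K_j)$ a class of recoverable models, and $\varepsilon,\bar v>0$. Consider any plant \eqref{eq:plant} satisfying Assumption~\ref{as}, any $\bar v$-Lipschitz reference with $g_r(0)=g(0)$, and any $\xi(0)\in\R^n$. Under the controller \eqref{eq:u} with rules R1--R4, every maximal solution is defined on $[0,\infty)$, the update instants do not accumulate, and the level never exceeds $j_*$. For all $t\ge0$,
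\begin{gather}
\dist(g_r(t),g(t))<\varepsilon,\label{eq:tube}\\
\|\xi\|+\|\hat V\|+\|\hat W\|^{\frac12}+\|u\|^{\frac12}\le\beta\big(1+2^{-t}\|\xi(0)\|\big),\label{eq:uub}
\end{gather}
where $\beta$ depends only on $j_*$ and the design.

Conversely, if a model is not recoverable, there is $\varepsilon>0$ such that Problem~\ref{prob} has no solution for its frozen system, for any $\bar v>0$. This holds even if the input may depend on the model and on the entire reference.
\end{thm}
\begin{proof}
We bound, in turn, (i) the configuration error, (ii) the level, and (iii) the velocity and weights. Step (iv) proves the converse.

\textbf{Step (i)} Write $\rho(t)=\dist(g_r(t),g(t))$. Consider a trial of level $j$ with $\rho(t_k)\le\varepsilon$, so that R2 is defined. Put
\[
s=\lambda(t-t_k),\quad h(s)=g_r(t_k)^{-1}g(t),\quad\zeta(s)=\xi(t)/\lambda.
\]
Then $u=\lambda^2w(s)$, and \eqref{eq:scale} gives $z=\int_0^s\Phi(\zeta,w)\,ds'$. Hence \eqref{eq:pert} holds with $\theta=\hat\theta$ and $\Delta=y-A_{\hat\theta}z$. By R3, $\|\Delta\|\le\eta_j$ during the trial. Therefore Lemma~\ref{lem:lib} applies whether or not $\hat\theta$ is close to the true model.

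In particular, the state stays in a compact set, so the solution extends to the end of the trial. The trial has positive duration, at most $C_j/\Lambda_j$. By \eqref{eq:Lam1}, the reference moves by at most $\delta_j$ in that time. Thus \eqref{eq:lib1} gives $\rho(t)\le\rho(t_k)+2\delta_j$ during the trial. If the trial is accepted, \eqref{eq:lib2} gives $\rho(t_{k+1})\le2\delta_j$.

A completed round has at most $F_j-1$ rejected trials, and it has an accepted one because $L_j>F_j$. An aborted round has $F_j$ rejected trials and ends its level. Consequently, a run of consecutive rejected trials contains at most $2F_j-1$ trials of level $j$. We now go back from the current trial to the last accepted one, or to time zero if there is none. Adding the estimates and using \eqref{eq:F} yields
\[
\rho(t)\le\sum_{j\ge1}2\delta_j(2F_j+1)\le\sum_{j\ge1}6F_j\delta_j=\frac{3\varepsilon}{4}.
\]
By induction, all trials are well defined and satisfy \eqref{eq:tube}.

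\textbf{Step (ii)} Suppose that a round of level $j=j_*$ is aborted. It lasts at most $L_jC_j/\Lambda_j\le1$, so it contains at most $j$ jump instants. By \eqref{eq:F}, it consists of $j+1$ consecutive time intervals, each of which starts with an empty memory and contains $D+1$ rejected trials. One of these intervals has no jump in its interior. Let $\theta^\circ\in K_j$ be the true model at an interior point of that interval.

For a trial in this interval, of scaled duration $S\le C_j$, the plant equation gives
\[
y-A_{\theta^\circ}z=\int_0^S\Big[(A_{\theta(t)}-A_{\theta^\circ})\Phi(\zeta,w)+\frac{f}{\lambda^2}\Big]ds.
\]
By Assumption~\ref{as} and \eqref{eq:lib1}, almost everywhere on the trial,
\begin{gather*}
\|A_{\theta(t)}-A_{\theta^\circ}\|\le jL_jC_j/\Lambda_j,\\
\|f\|/\lambda^2\le j(2C_j\lambda)^{2-1/j}/\lambda^2\le4jC_j^2\Lambda_j^{-1/j}.
\end{gather*}
It follows from \eqref{eq:lib1} and \eqref{eq:Lam2} that all $D+1$ stored pairs satisfy $\|z\|\le C_j$ and $\|y-A_{\theta^\circ}z\|\le\nu_j$.

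Since $\theta^\circ$ is a candidate in R1, the model used in each of these rejected trials has residual at most $\nu_j$ on all earlier pairs of the interval. On its own pair it has residual $\eta_j$. This contradicts Lemma~\ref{lem:count}. Hence the level never exceeds $j_*$, and at most $j_*-1$ rounds are aborted.

\textbf{Step (iii)} Define
\[
\bar\Lambda=\max_{j\le j_*}\Lambda_j,\quad\Gamma=\max_{j\le j_*}C_j^{F_j},\quad\ell(t)=\max\{\bar\Lambda,\|\xi(t)\|\}.
\]
In each trial $\lambda\le\ell(t_k)$, so $\ell(t)\le C_j\ell(t_k)$ by \eqref{eq:lib1}. By \eqref{eq:lib2}, an accepted trial ends with $\ell\le\max\{\bar\Lambda,\ell(t_k)/2\}$. Suppose that a round starts with $\ell=\ell^-$. By induction, after $b$ rejected and $b'$ accepted trials,
\[
\ell\le C_j^{\,b}\max\{\bar\Lambda,2^{-b'}\ell^-\}.
\]
Every trial starts with $b<F_j$, so $\ell\le\Gamma\ell^-$ throughout the round. A completed round has $b<F_j$ and $b'>L_j-F_j$. By \eqref{eq:L}, it ends with $\ell\le\max\{\Gamma\bar\Lambda,\ell^-/2\}$. Together with Step (ii), this shows that in a round preceded by $r$ completed rounds,
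\begin{equation}\label{eq:ell}
\max\{\lambda,\ell\}\le\Gamma^{j_*}\max\{\Gamma\bar\Lambda,2^{-r}\ell(0)\}.
\end{equation}

In particular, $\lambda$ is bounded. Only finitely many pairs $(w,T)$ are used, so the durations of accepted trials have a positive lower bound. Every round has finitely many trials, and all but finitely many rounds contain an accepted one. Therefore $t_k\to\infty$.

Each round lasts at most one time unit, so $r\ge t-j_*$ at time $t$. Also $\lambda\ge1$, and hence $\|\hat V\|$, $\|\hat W\|^{1/2}$, and $\|u\|^{1/2}$ are at most $\lambda$ times a constant determined by the first $j_*$ libraries. Now \eqref{eq:uub} follows from \eqref{eq:ell}.

\textbf{Step (iv)} Suppose that $\theta$ is not recoverable. Then there are an open ball $U$ centered at $\1$, a state $(g_0,\xi_0)\in U\times\R^n$, and $\varepsilon>0$ such that no frozen trajectory from $(g_0,\xi_0)$ reaches $\{|g|<\varepsilon,\ \|\xi\|<\varepsilon\}$ while staying in $U$. We decrease $\varepsilon$ until $|g_0|+\varepsilon$ is less than the radius of $U$.

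Let $g_r$ follow a minimizing geodesic from $g_0$ to $\1$ at speed $\bar v$ and then stay at $\1$. Suppose that Problem~\ref{prob} is solvable with bound $\beta$, and take $\lambda>(\beta+1)/\varepsilon$. The solution from $(g_0,\lambda\xi_0)$ stays in $U$. At a sufficiently late time it satisfies $|g|<\varepsilon$ and $\|\xi\|\le\beta+1$. Slowing it down by the factor $\lambda$, as \eqref{eq:scale} allows, gives a trajectory from $(g_0,\xi_0)$ of the excluded kind.
\end{proof}

\begin{remark}\label{rem:sharp}
Three features of the theorem are unavoidable. For the first two, let the model be constant and let $e\in\ker\E$ be a unit vector.
\begin{enumerate}
\item The velocity bound must depend on the disturbance. For $f=c\,\I^{-1}e$ with $c>0$, we have $\frac d{dt}e^T\I\xi=c-\xi^T\I\,\ad_e\xi$. Thus every bounded solution satisfies $\|\I\,\ad_e\|\limsup\|\xi\|^2\ge c$.
\item Quadratic growth of $f$ cannot be allowed. The choice $f=-\I^{-1}\ad_\xi^T\I\xi$ makes $e^T\I\xi$ constant.
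\item The time variation must be restricted, even without total failures. On $G\cong\R^2$, take
\[
\I^{-1}=\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\qquad\E=\diag(\tfrac13,1),
\]
and the model obtained by exchanging the two coordinates. With $f=0$, they give $\dot\xi_1+\dot\xi_2=\pm(u_1-u_2)$. A plant that switches according to the sign of $u_1-u_2$ never lets $\xi_1+\xi_2$ decrease.
\end{enumerate}
\end{remark}

\begin{remark}
The libraries are obtained by compactness, and we give no bound on their size or on the network width. The input is discontinuous at updates, and $\beta$ may be very large. Theorem~\ref{thm} settles which faults can be tolerated, but it does not provide a practical tuning.
\end{remark}

We next put the result in the form of \cite[Th.~1]{CA}. Let $g_d$ be a known desired trajectory whose body velocity satisfies $\|\xi_d\|\le v_d$. The errors are $\tilde g=g_d^{-1}g$ and $\tilde\xi=\xi-\Ad_{\tilde g^{-1}}\xi_d$.

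\begin{corollary}\label{cor}
Let $\mathcal O$ be a nonempty locally compact set of recoverable models and $\varepsilon>0$. There is one controller of the form \eqref{eq:u} with the following property. Suppose that $\theta(t)$ stays in an unknown compact subset of $\mathcal O$, and that items 2 and 3 of Assumption~\ref{as} hold for some $j_*$. Then, from every initial state in $G\times\R^n$,
\[
|\tilde g(t)|<\varepsilon\qquad\text{for all }t\ge|\tilde g(0)|,
\]
and $\tilde g$, $\tilde\xi$, $\hat W$, $\hat V$, and $u$ are globally uniformly ultimately bounded.
\end{corollary}
\begin{proof}
The space $\mathcal O$ is locally compact and second countable. It therefore has an exhaustion $(K_j)$ such that each of its compact subsets lies in some $K_j$. Put $\bar v=v_d+1$ and $T_0=|\tilde g(0)|$. Let $g_r$ follow a minimizing geodesic from $g(0)$ to $g_d(T_0)$ on $[0,T_0]$, and equal $g_d$ afterwards. The geodesic has length at most $\bar vT_0$, so Theorem~\ref{thm} applies. On $[0,T_0]$ we have $|\tilde g|\le\varepsilon+(\bar v+v_d)T_0$. The claim for $\tilde\xi$ follows from \eqref{eq:uub}, since $\Ad$ is bounded on balls.
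\end{proof}

It remains to decide which models are recoverable. Let $\fa=\ker\E$ be the span of the failed axes, and let $\fd=\operatorname{im}(\I^{-1}\E)$ be the space of directly available accelerations. Then $\fd$ is the $\I$-orthogonal complement of $\fa$. For $e\in\fa$, the momentum $P_e=e^T\I\xi$ of the frozen system obeys
\begin{equation}\label{eq:q}
\dot P_e=q_e(\xi):=-\xi^T\I\,\ad_e\xi
\end{equation}
for every input.

\begin{proposition}\label{prop:test}
\hfill
\begin{enumerate}
\item If $q_e$ takes both signs on $\fd$ for every nonzero $e\in\fa$, the model is recoverable. The models with this property form an open set, which contains all models with nonsingular $\E$.
\item If, for some nonzero $e\in\fa$, the form $q_e$ is positive-definite on $\fd$ or vanishes on all of $\R^n$, the model is not recoverable.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:test}.
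\end{proof}

The open set in the first part can serve as $\mathcal O$ in Corollary~\ref{cor}. It contains every pair $(\I,\E)$ admitted in \cite{CA}. For a single failure on a compact semisimple group, the only obstruction is a conservation law.

\begin{proposition}\label{prop:semi}
Let $G$ be compact and semisimple, and let exactly one actuator, with axis $e$, have failed. The model is recoverable if and only if $P_e$ is not conserved, that is,
\[
\I\,\ad_e+\ad_e^T\I\ne0.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:semi}.
\end{proof}

This criterion also admits systems that are not controllable. Indeed, if $q_e$ vanishes on $\fd$ but not on $\R^n$, the set $\{P_e=0\}$ is invariant under all inputs, yet the model is recoverable.

\section{Formation Control with Failed Actuators: A Case Study}\label{sec:case}
\subsection{Recoverable Faults on $\SO$ and $\SE$}
Consider a rigid vehicle with attitude $R$, position $p$, and body velocity $\xi=(\omega,R^T\dot p)$. Its model is
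\begin{equation}\label{eq:rigid}
\I=\diag(J,\mathfrak m\1_{3\times3}),\qquad\E=\diag(\E_\omega,\E_p),
\end{equation}
where $J$ need not be diagonal. The frozen system reads
\begin{equation}\label{eq:rb}
\dot R=R\omega^\wedge,\quad J\dot\omega=J\omega\times\omega+\E_\omega u_\omega,\quad\mathfrak m\ddot p=R\E_pu_p.
\end{equation}
Since $\|\xi\|^2=\|\omega\|^2+\|\dot p\|^2$, we have $|g|^2=|R|^2+\|p\|^2$.

\begin{proposition}\label{prop:rigid}
\hfill
\begin{enumerate}
\item The model $(J,\E_\omega)$ on $\SO$ is recoverable if and only if either no torque actuator has failed, or exactly one has failed and its axis $e$ is not a symmetry axis of $J$, i.e., $Je^\wedge\ne e^\wedge J$.
\item The model \eqref{eq:rigid} on $\SE$ is recoverable if and only if $(J,\E_\omega)$ is recoverable and $\E_p\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\subsection{Decentralized Formation Control}
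Let a virtual leader follow a known trajectory $g_0(t)\in\SE$ with bounded body velocity $\xi_0$. Vehicle $l$ must hold a constant pose $\bar g_{l0}$ relative to the leader.

\begin{corollary}\label{cor:form}
Fix $\varepsilon>0$. Suppose that each vehicle satisfies items 2 and 3 of Assumption~\ref{as}, and that its model stays in an unknown compact set of recoverable models of the form \eqref{eq:rigid}. Then local controllers \eqref{eq:u}, each using only its vehicle's state and the leader's trajectory, achieve $\dist(\bar g_{l0},g_0^{-1}g_l)<\varepsilon$ after a finite time, from all initial states. The velocities, inputs, and weights are globally uniformly ultimately bounded.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:rigid}, the recoverable models form an open subset of the locally compact space of models \eqref{eq:rigid}. Apply Corollary~\ref{cor} to this set and to $g_d=g_0\bar g_{l0}$, whose body velocity $\Ad_{\bar g_{l0}^{-1}}\xi_0$ is bounded.
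\end{proof}

In the numerical example of \cite{CA}, the differences between the principal moments of each vehicle are constant and almost surely nonzero, and the unknown forces grow at most linearly. By Corollary~\ref{cor:form}, each of those vehicles may therefore lose any one torque actuator and any two force actuators, at unknown times. Exactly $28$ of the $64$ patterns of working and failed actuators are recoverable for such a vehicle, while \cite{CA} admits only the pattern with no total failure.

A body that has lost the torque about its symmetry axis is not recoverable. This is consistent with the trackability of symmetric vehicles in \cite{BS15}, where the horizon is finite and the initial velocity may be chosen.

\section{Conclusions}\label{sec:con}
Under Assumption~\ref{as}, exact state measurement, and unsaturated inputs, ignorance of the inertia and of the faults does not reduce the set of tolerable failures. If every model of a class admits arbitrarily accurate tracking with uniformly ultimately bounded velocity when it is known and undisturbed, then for each accuracy one NN controller serves the whole class, despite disturbances, drift, and jumps. Open questions include an algebraic characterization of recoverability for general groups and failure patterns, efficient construction of the libraries, and the accuracy attainable under input limits or measurement noise.

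\appendices
\section{Proofs of Lemmas \ref{lem:lib} and \ref{lem:count}}\label{app:lem}
\emph{Lemma~\ref{lem:lib}.} With $\chi=\zeta-\Delta$, system \eqref{eq:pert} becomes
\[
h'=h(\chi+\Delta)^\wedge,\qquad\chi'=A_\theta\Phi(\chi+\Delta,w).
\]
The right-hand side is polynomial in $(h,\chi,\Delta)$, and $w$ enters additively through a constant matrix. Solutions are therefore unique. By Gronwall's inequality, near any frozen trajectory on $[0,T]$ they exist on $[0,T]$ and depend continuously, in the uniform norm, on $(\theta,h_0,\zeta_0)$, on $w\in L^1$, and on $\Delta$ in the uniform norm. A residual given only on $[0,S]$ is extended by its final value.

Fix a triple $X=(\theta,h_0,\zeta_0)$ as in the lemma. Definition~\ref{def:rec} provides $T>0$ and an input whose frozen trajectory satisfies
\begin{equation}\label{eq:strict}
\max_{[0,T]}|h|<|h_0|+\frac\delta2,\quad|h(T)|<\delta,\quad\|\zeta(T)\|<\frac12.
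\end{equation}
By density, we may take this input to be a network $w$.

By continuity, there are an open neighborhood $N_X$ of $X$ and $\eta_X>0$ such that \eqref{eq:strict} persists, with the same right-hand sides and with uniformly bounded $\zeta$, for all data in $N_X$ and all residuals bounded by $\eta_X$. We shrink $N_X$ so that its initial configurations $h_1$ satisfy $|h_0|<|h_1|+\delta/2$. Then $|h|<|h_1|+\delta$ along these solutions.

The set of triples is compact, so finitely many $N_X$ cover it. Assign to each triple the pair of the first neighborhood containing it. Let $\eta$ be the least of the corresponding $\eta_X$, and let $C\ge1$ exceed the finitely many bounds on $T$, $\|\zeta\|$, and $\int\|\Phi\|$. \qed

\emph{Lemma~\ref{lem:count}.} Suppose that $r\ge D+1$, and keep the first $D+1$ indices. Put $X_k=A_{\theta_k}-A_{\theta^\circ}$. The hypotheses give $\|X_kz_k\|\ge\eta/2$, and $\|X_kz_i\|\le2\nu$ for $i<k$. Let $c_k$ be the unit vector along $X_kz_k$, and define a square matrix of order $D+1$ by $M_{ki}=c_k^TX_kz_i$. It factors through $\R^D$, so $\det M=0$.

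All entries of $M$ have modulus at most $aC$. In the expansion of $\det M$, the diagonal term is at least $(\eta/2)^{D+1}$. Each of the other $(D+1)!-1$ terms contains an entry with $i<k$, and so has modulus at most $2\nu(aC)^D$. By \eqref{eq:nu}, $\det M>0$, a contradiction. \qed

\section{Proof of Proposition \ref{prop:test}}\label{app:test}
Write $Q(\xi)=\I^{-1}\ad_\xi^T\I\xi$, so that $q_e=e^T\I Q$.

\emph{Part 1.} Let $\mathcal K$ be the set of $k\in\R^n$ such that $(g,\xi)\reach(g,\xi+k)$ for all open $U$ and all $(g,\xi)\in U\times\R^n$. By closedness, transitivity, and \eqref{eq:scale}, $\mathcal K$ is a closed convex cone. Applying a constant input $u/\tau$ for a time $\tau\to0$ shows that
\begin{equation}\label{eq:kick}
\fd\subset\mathcal K\quad\text{for every model.}
\end{equation}

We claim that $Q(v)\in\mathcal K$ for $v\in\fd$. Starting from $(g,\xi)$, add $\lambda v$ to the velocity by \eqref{eq:kick}, apply zero input for a time $\lambda^{-2}$, and then add $-\lambda v$. In the middle phase the velocity is $\lambda v+\chi(\lambda^2t)$, where
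\[
\chi'=Q(v+\chi/\lambda),\qquad\chi(0)=\xi.
\]
As $\lambda\to\infty$, the path has length $O(1/\lambda)$, and the final velocity $\chi(1)$ tends to $\xi+Q(v)$. This proves the claim.

If $\mathcal K\ne\R^n$, separation gives $e\ne0$ with $e^T\I k\ge0$ for all $k\in\mathcal K$. Then $e^T\I\fd=0$ by \eqref{eq:kick}, so $e\in\fa$. By the claim, $q_e\ge0$ on $\fd$, contrary to the hypothesis. Hence $\mathcal K=\R^n$.

The unforced trajectories are the geodesics of the left-invariant metric defined by $\I$ \cite{BL}. Any two points of a ball $U$ are joined by a broken geodesic inside $U$, because $U$ is connected and each of its points has a normal neighborhood in $U$. Since $\mathcal K=\R^n$, we can reset the velocity at the start, at each corner, and at the end. Thus $(g,\xi)\reach(\1,0)$.

To prove openness, note that a nearby model $(\I',\E')$ has $\fa'\subset\fa$ and $\fd'\supset(\I')^{-1}\fa^\perp$. For each unit vector $e\in\fa$ there are $\pi_\pm\in\fa^\perp$ with $\pm q_e(\I^{-1}\pi_\pm)>0$. These inequalities persist under small changes of $(e,\I)$, and the unit sphere of $\fa$ is compact. If $\E$ is nonsingular, the hypothesis is vacuous.

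\emph{Part 2.} We show that the state $(\1,e)$ violates Definition~\ref{def:rec}. If $q_e$ vanishes on $\R^n$, then $P_e$ keeps its initial value $e^T\I e>0$, and we are done.

Suppose that $q_e$ is positive-definite on $\fd$. Let $\xi_\fa$ be the $\fa$-component of $\xi$ in $\R^n=\fd\oplus\fa$. There are $c_0,c_1,c_2>0$ such that, for every input,
\[
\|\dot\xi_\fa\|\le c_1\|\xi\|^2,\qquad q_e(\xi)\ge4c_0\|\xi\|^2-c_2\|\xi_\fa\|^2.
\]
The first bound holds because the input acts along $\fd$, and the second follows from Young's inequality. Choose $M$ with $Mc_0\ge c_1$ and $Me^T\I e>\|e\|$, and put $\kappa=4c_2M^2$.

For a smooth function $\varphi$ on $G$, let $\mathbf d^L_g\varphi$ be the row vector defined by $\dot\varphi=(\mathbf d^L_g\varphi)\xi$. Choose $\varphi$ with $\varphi(\1)=0$ and $\mathbf d^L_{\1}\varphi=e^T\I$. Let $U$ be a ball centered at $\1$ on which
\[
\tfrac12\le\exp(\kappa\varphi)\le2,\qquad\kappa\|\I e\|\,\|\mathbf d^L_g\varphi-e^T\I\|\le2c_0,
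\]
and put $Y=\exp(\kappa\varphi)P_e$. As long as $g\in U$ and $\|\xi_\fa\|<MY$, we have $\|\xi_\fa\|\le2MP_e$, and therefore
\begin{align*}
\exp(-\kappa\varphi)\dot Y&=q_e(\xi)+\kappa P_e(\mathbf d^L_g\varphi)\xi\\
&\ge4c_0\|\xi\|^2-4c_2M^2P_e^2+\kappa P_e^2-2c_0\|\xi\|^2\\
&=2c_0\|\xi\|^2.
\end{align*}
Hence $\dot Y\ge c_0\|\xi\|^2$, and both $Y$ and $MY-\|\xi_\fa\|$ are nondecreasing. The latter is positive at $(\1,e)$, so it stays positive while $g\in U$. It follows that $P_e\ge Y/2\ge e^T\I e/2$ on every trajectory from $(\1,e)$ that stays in $U$. Such trajectories remain bounded away from rest. \qed

\section{Proof of Proposition \ref{prop:semi}}\label{app:semi}
By \eqref{eq:q}, the stated condition says that $q_e$ is not identically zero. Necessity follows from Proposition~\ref{prop:test}.

For sufficiency, take an $\Ad$-invariant inner product $\langle\cdot,\cdot\rangle$ on $\fg$, so that every $\ad_v$ is skew-adjoint. Orthogonality below refers to this product. Write $\xi^T\I\xi'=\langle H\xi,\xi'\rangle$ with $H$ self-adjoint and positive-definite. In the variable $\pi=H\xi$, the space $\fd$ becomes $e^\perp$, and
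\[
q_e=-\langle\pi,\ad_eH^{-1}\pi\rangle.
\]
This form has trace zero, since $\ad_e$ is skew-adjoint and $H^{-1}$ is self-adjoint. It vanishes at $\pi=e$, so its restriction to $e^\perp$ also has trace zero. Hence $q_e$ either takes both signs on $\fd$ or vanishes on $\fd$. Proposition~\ref{prop:test} settles the first case.

In the second case, write $\xi=v+ce$ with $v\in\fd$ and $c\in\R$. Since $P_e=c\,e^T\I e$ and $q_e(v)=q_e(e)=0$, equation \eqref{eq:q} becomes
\begin{equation}\label{eq:c}
\dot c=c\,\alpha(v)
\end{equation}
for a linear form $\alpha$ on $\fd$. We have $\alpha\ne0$ because $q_e\not\equiv0$.

The hyperplane $\fd$ generates $\fg$. Otherwise it would be a subalgebra, and the skew-adjoint maps $\ad_v$, $v\in\fd$, would preserve the line $\fd^\perp$ and hence annihilate it. That line would be central, contradicting semisimplicity. Thus the subalgebra of $\fg\oplus\R$ generated by the pairs $(v,\alpha(v))$ projects onto $\fg$. Its derived algebra is $[\fg,\fg]\oplus0=\fg\oplus0$. As $\alpha\ne0$, the subalgebra is all of $\fg\oplus\R$.

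The Chow-Rashevskii theorem \cite{ASa} states that any two points of a connected manifold are joined by a finite concatenation of integral curves of a symmetric bracket-generating family of vector fields. We apply it on $U\times\R$, where $U$ is a ball centered at $\1$. For each $g_0\in U$ and $b>0$, it gives a piecewise constant $v_*\colon[0,1]\to\fd$ such that $\dot g=gv_*^\wedge$ leads from $g_0$ to $\1$ inside $U$, and $\int_0^1\alpha(v_*)=-b$.

We now follow $v(t)=\lambda v_*(\lambda t)$. The jumps of $v$ are realized by \eqref{eq:kick}, and between jumps a bounded input holds $v$ constant. By \eqref{eq:c}, $c$ is bounded independently of $\lambda$ and ends at $c(0)\exp(-b)$. In the time $s=\lambda t$, the configuration obeys $g'=g(v_*+ce/\lambda)^\wedge$, so it converges uniformly to the planned path as $\lambda\to\infty$. After a last jump to $v=0$, we obtain
\[
(g_0,\xi(0))\reach\big(\1,\,c(0)\exp(-b)\,e\big).
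\]
Letting $b\to\infty$ proves recoverability. \qed

\section{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}
\emph{Part 1.} On $\SO$ we have $\ad_e=e^\wedge$. Propositions~\ref{prop:test} and \ref{prop:semi} therefore cover the cases with at most one failure. With more failures, $\fd=\R b$ for some vector $b$, possibly zero. If $q_e(b)\ne0$ for some $e\in\fa$, the second part of Proposition~\ref{prop:test} applies to $e$ or $-e$. Otherwise $Q(b)\in\fd$, and trajectories from $(R_0,0)$ keep $\omega\in\R b$. They stay in the compact set $R_0\exp(\R b^\wedge)$, which does not contain $\1$ if $R_0\notin\exp(\R b^\wedge)$. In neither case is the model recoverable.

\emph{Part 2.} If $\E_p=0$, then $\dot p$ is constant and the model is not recoverable. If the model is recoverable, projecting trajectories with $p(0)=0$ onto $\SO$ shows that $(J,\E_\omega)$ is recoverable.

Conversely, assume both conditions, and let $e$ be the unit body axis of a working force actuator. Consider an initial state whose pose $(R_0,p_0)$ lies in the open ball of radius $r$ about $\1$. Choose $\delta>0$ with
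\begin{equation}\label{eq:ball}
(|R_0|+2\delta)^2+(\|p_0\|+\delta)^2<r^2.
\end{equation}
Take a Lipschitz loop $\bar R\colon[0,1]\to\SO$, based at $R_0$ and within distance $\delta$ of it, such that the vectors $\bar R(s)e$ span $\R^3$. There are $\gamma>0$ and $\varepsilon\in(0,\delta)$ such that
\[
\int_0^1Ree^TR^T\,ds\succeq\gamma\1
\]
for every continuous curve $R$ within distance $\varepsilon$ of $\bar R$.

For $\tau\in(0,1)$, let an attitude reference traverse this loop, linearly rescaled in time, on each of the windows $[0,\tau]$ and $[1,1+\tau]$, and equal $R_0$ otherwise. Theorem~\ref{thm} on $\SO$, with $K_j=\{(J,\E_\omega)\}$, gives a bounded torque that keeps $R(t)$ within $\varepsilon$ of this reference. By \eqref{eq:rb}, $R(t)$ does not depend on the force.

On each window, $\mathcal G=\int Ree^TR^Tdt\succeq\gamma\tau\1$. For any $k\in\R^3$, the working force actuator can produce
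\[
\ddot p=Re\,\big(e^TR^T\mathcal G^{-1}k\big).
\]
This changes $\dot p$ by exactly $k$, and $\int\|\ddot p\|\,dt\le\|k\|/\gamma$. We use $k=-p_0-\dot p(0)$ on the first window, $k=p_0$ on the second, and zero force elsewhere. Then $p(t)=(1-t)p_0+O(\tau)$ uniformly on $[0,1+\tau]$, and $p$ is constant afterwards.

Finally, with the force off, we steer $(R,\omega)$ arbitrarily close to $(\1,0)$ inside the ball of radius $|R_0|+2\delta$. For small $\tau$, \eqref{eq:ball} shows that the pose stays in the ball of radius $r$ throughout. Letting $\tau\to0$ proves recoverability. \qed

\end{document}
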